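# Sharp type I error bounds for imputation-based randomization tests with an estimated imputation distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. outcomes, the imputation-based randomization test of Han, Zhu, Liu and Deng (2024) has type I error at most $2\alpha$ when the outcome distribution is known. The bound holds asymptotically when the error in estimating that distribution is negligible. We determine what happens when it is not.

For normal outcomes with known variance, plug-in imputation and missing rate at most $r$, the type I error of every location-invariant statistic is at most $\pi\alpha/(2\arctan\sqrt{1-r})$. This holds in finite samples and under every design, and the constant is optimal over such statistics.

When the missing rate vanishes, we find the exact limiting worst-case error of any imputation rule satisfying a stability and a small-atom condition. It is $E\min\{1,\alpha/(1-\mathrm{AUC})\}$, where AUC measures how well imputed values can be told from true ones. In this regime, the sufficient condition of Han et al. is also necessary for the $2\alpha$ bound to hold over all designs and statistics.

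Finally, we construct network experiments with normal outcomes and the difference in means. At suitably small levels, they violate the $2\alpha$ bound at any given positive missing rate, and they violate any given multiple of $\alpha$ at a high enough missing rate.

## 1. Introduction

Under interference, a null hypothesis of no spillover effect leaves some potential outcomes undetermined, so the Fisher randomization test cannot be run directly. Conditional randomization tests restore exactness by discarding units and assignments (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Han et al. (2024) instead impute the undetermined outcomes and average the resulting Fisher *p*-values. They call this the *imputation-based randomization test* (IRT).

Their theory has three steps. Imputation from the true distribution gives type I error at most $2\alpha$. An estimated distribution inherits this bound asymptotically if its likelihood ratio on the missing values tends to one in $L^1$. In the normal location model, that condition holds when the missing rate tends to zero. Their simulations, however, show good behavior at missing rates up to 80%. It is therefore natural to ask whether the conditions can be removed.

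The factor two goes back to Rüschendorf (1982) and Meng (1994). Dahl (2006) and Rubin-Delanchy and Lawson (2014) showed that posterior predictive *p*-values can attain it. Barber and Ramdas (2026) extended it to finitely many Monte Carlo draws. These results require a correctly specified sampler. For approximate samplers, Berrett et al. (2020) and Barber and Ramdas (2026) gave additive total variation bounds. Berrett et al. also showed that their bound is tight for the model-X conditional randomization test at a worst-case level and statistic. We borrow their idea of a statistic built to detect the sampler's error. None of these results identifies the factor that replaces two when an averaged *p*-value uses an estimated distribution.

In this paper, we identify that factor in two regimes. Theorem 1 treats location-invariant statistics in the normal location model at every missing rate. Theorem 2 treats stable imputation rules at a vanishing missing rate, and yields a converse to Theorem 2 of Han et al. Theorem 3 shows that the factor two can fail even for their own statistic, exposure mapping and outcome model.

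## 2. Preliminaries

### 2.1. The Potential Outcome Model

There are $N$ units, and the assignment $Z$ is drawn from a known design on a finite set. Under assignment $z$, let $A(z)$ and $B(z)$ be the sets of units receiving the two exposures being compared. The focal set is $U(z)=A(z)\cup B(z)$, of size $n(z)\ge1$. The missing rate is $1-n(z)/N$.

The null hypothesis says that unit $i$ has the same outcome $\theta_i$ under both exposures. Only $\theta_{U(Z)}$ is observed. As in Han et al. (2024), the $\theta_i$ are i.i.d. with law $g$ and independent of $Z$. Type I error refers to the joint law of $(Z,\theta)$.

Our upper bounds hold for any exposure mapping. Our constructions use the *network exposure mapping* in their Eq. (1): $B(z)$ contains the untreated units with a treated neighbor, and $A(z)$ contains the other untreated units.

### 2.2. Imputation-based Randomization Test

For a statistic $T(z,\theta)$ and an independent copy $Z'$ of $Z$, define
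$$p_{\rm SI}(z,\theta)=\Pr{}_{Z'}\{T(Z',\theta)\ge T(z,\theta)\},\qquad p_{\rm MI}=E\{p_{\rm SI}(Z,\theta^{\rm imp})\mid Z,\theta_{U(Z)}\}.$$
The vector $\theta^{\rm imp}$ agrees with $\theta$ on $U(Z)$. Its other entries are drawn independently from an estimate $\hat g$, which is a symmetric function of the observed values. IRT rejects when $p_{\rm MI}\le\alpha$, where $\alpha\in(0,1)$.

Two rules receive special attention. IRT$_{\rm e}$, which Han et al. recommend, uses the empirical distribution. For $g=\mathcal N(\mu,\sigma^2)$ with $\sigma$ known, IRT$_{\rm p}$ uses $\mathcal N(\bar\theta_U,\sigma^2)$, where $\bar\theta_U$ is the observed mean. Its *Bayesian version*, studied in their Corollary 2, uses the posterior predictive law of one outcome under a fixed normal prior.

The algorithm and the type I error bounds of Han et al. apply to any statistic. We call $T$ *observable* if it depends on $\theta$ only through $\theta_{U(z)}$. We call it *location-invariant* if adding a constant to every $\theta_i$ leaves it unchanged. The difference in means $|\bar\theta_{B(z)}-\bar\theta_{A(z)}|$ has both properties.

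We use two elementary facts. First, $\Pr\{p_{\rm SI}(Z,\theta)\le t\mid\theta\}\le t$. Second, changing the joint law of the imputed values changes $p_{\rm MI}$ by at most the total variation distance $d_{\rm TV}$ between the two laws.

## 3. Worst-case Type I Error

### 3.1. Methodology

Let $P$ and $Q$ be the true and imputed laws of the missing values. Let $L=dQ/dP$, with $L=\infty$ on the singular part of $Q$. Define
$$S_Q(t)=P(L>t),\qquad \kappa(Q,P)=\frac12\int_0^\infty S_Q(t)^2\,dt=\frac12E\min\{L(Y),L(Y')\},$$
where $Y,Y'$ are independent draws from $P$. For an independent $Y^*\sim Q$, a change of measure gives
$$\kappa(Q,P)=\Pr\{L(Y)>L(Y^*)\}+\tfrac12\Pr\{L(Y)=L(Y^*)\}.$$
Thus $1-\kappa$ is the area under the optimal ROC curve (AUC) for distinguishing $Q$ from $P$. Perfect imputation has $\kappa=1/2$.

Since $E\min\{L(Y),1\}=1-d_{\rm TV}(Q,P)$, we have
$$\tfrac12\{1-d_{\rm TV}(Q,P)\}^2\le\kappa(Q,P)\le\tfrac12\{1-d_{\rm TV}(Q,P)\}.\tag{1}$$
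The lower bound uses $\min(x,y)\ge\min(x,1)\min(y,1)$, and the upper bound uses Jensen's inequality. We also have
$$\|S_Q-S_{Q'}\|_2^2\le\|S_Q-S_{Q'}\|_1\le2d_{\rm TV}(Q,Q').\tag{2}$$

The following weighted form of the Rüschendorf–Meng argument connects $\kappa$ to IRT.

**Lemma 1.** *For any event $R$, random variable $L\ge0$ and bounded weight $w=w(\theta)\ge0$,*
$$E[w]\;E[w1_RL\,p_{\rm SI}(Z,\theta)]\ge\frac12\int_0^\infty\big(E[w1_R1\{L>t\}]\big)^2dt.$$

### 3.2. Theoretical Results

We begin with the normal model at an arbitrary missing rate. Define
$$c(r)=\frac{\pi}{2\arctan\sqrt{1-r}}.$$

**Theorem 1.** *Let $g=\mathcal N(\mu,\sigma^2)$ with $\sigma$ known, and let $r\in(0,1)$.*

*(i) For every $N$, every design whose missing rate is always at most $r$, and every location-invariant statistic, IRT$_{\rm p}$ satisfies*
$$\Pr(p_{\rm MI}\le\alpha)\le c(r)\,\alpha.$$

*(ii) Let $N\to\infty$ with $n/N\to1-r$. The supremum of the type I error of IRT$_{\rm p}$, over designs with $n(z)\equiv n$ and location-invariant statistics, converges to $\min\{1,c(r)\alpha\}$. The same holds for the Bayesian version.*

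| $r$ | $\to0$ | 0.25 | 0.5 | 2/3 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $c(r)$ | 2 | 2.20 | 2.55 | 3 | 3.74 | 5.13 |

By part (i), rejecting when $p_{\rm MI}\le\alpha/c(r)$ gives a level-$\alpha$ test in finite samples. This applies in particular to the difference in means. The extremal statistic in part (ii) is not observable, and we do not claim that $c(r)$ is optimal for the difference in means.

When the missing rate vanishes, observable statistics do attain the worst case, and normality is not needed. Let $m=N-n$, allow $g$ to depend on $N$, and write
$$P=g^{\otimes m},\qquad Q_j=\hat g(\cdot\mid\theta_1,\dots,\theta_j)^{\otimes m}.$$

**Assumption 1.** As $N\to\infty$:

(a) $1\le m=o(N)$;

(b) the largest atom of $P$ tends to zero;

(c) $d_{\rm TV}(Q_n,Q_{N-Km})\to0$ in probability for each fixed integer $K\ge0$.

Part (c) is a stability condition: adding or deleting $O(m)$ observations hardly changes the imputation law. It does not require that law to be close to the truth.

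Let $\mathrm{Size}_N(\alpha)$ be the supremum of the type I error over designs with $n(z)\equiv n$ and all statistics. Let $\mathrm{Size}^{\rm obs}_N(\alpha)$ be the same supremum restricted to observable statistics.

**Theorem 2.** *Under Assumption 1, both $\mathrm{Size}_N(\alpha)$ and $\mathrm{Size}^{\rm obs}_N(\alpha)$ equal*
$$E\min\Big\{1,\frac{\alpha}{\kappa(Q_n,P)}\Big\}+o(1),$$
*where $\alpha/0=\infty$.*

Taking $\hat g=g$ shows that the oracle bound $2\alpha$ is sharp even for observable statistics. For an estimated $\hat g$, we obtain the following converse.

**Corollary 1.** *Under Assumption 1, fix $\alpha<1/2$. Then $\limsup_N\mathrm{Size}^{\rm obs}_N(\alpha)\le2\alpha$ if and only if*
$$E\Big|\frac{dQ_n}{dP}(\theta_{n+1},\dots,\theta_N)-1\Big|\to0.\tag{3}$$

Condition (3) is the sufficient condition in Theorem 2 of Han et al. (2024). Under Assumption 1, it cannot be weakened without restricting the design or the statistic. For their recommended rule, Theorem 2 gives explicit limits.

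**Corollary 2.** *Consider IRT$_{\rm e}$.*

*(i) If $g$ is uniform on $k$ points, $k\to\infty$, $m\to\infty$ and $mk/n\to\gamma\in(0,\infty)$, then*
$$\mathrm{Size}^{\rm obs}_N(\alpha)\to\min\Big\{1,\frac{\alpha}{\Phi(-\sqrt{\gamma/2})}\Big\}.$$

*(ii) If $g$ is continuous and $1\le m=o(\sqrt N)$, then $\mathrm{Size}^{\rm obs}_N(\alpha)\to1$.*

For $\alpha=0.05$ and $\gamma=1$, the limit in (i) is about $0.21$, although the missing rate tends to zero.

## 4. Examples with the Difference in Means

The lower bounds above use statistics designed to detect imputation error. We now fix the statistic and choose only the network and the design.

**Theorem 3.** *Use the difference in means and the network exposure mapping. In (i) and (ii), let $g=\mathcal N(\mu,\sigma^2)$, and let the test be IRT$_{\rm e}$, IRT$_{\rm p}$ or the Bayesian version of IRT$_{\rm p}$.*

*(i) For every $r\in(0,1)$, there exist $\alpha\in(0,1/2)$ and a sequence of experiments with $n(z)\equiv n$ and $n/N\to1-r$ such that*
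$$\liminf\Pr(p_{\rm MI}\le\alpha)>2\alpha.$$

*(ii) For every $C<\infty$, there exist $r<1$, $\alpha>0$ and a sequence of experiments with missing rate at most $r$ such that*
$$\liminf\Pr(p_{\rm MI}\le\alpha)>C\alpha.$$

*(iii) Suppose instead that $\Pr(\theta_i>y)=y^{-1/2}$ for $y\ge1$. For every $\alpha$, there is a sequence of experiments along which the type I error of IRT$_{\rm e}$ tends to one.*

*In all three sequences, both exposure groups grow without bound under every assignment.*

The experiments in (i) satisfy every hypothesis of Corollary 2 of Han et al. except that the missing rate tends to $r$. So no positive limiting missing rate can be allowed in that corollary. Part (ii), where $n(z)$ varies, shows that the factor in Theorem 1(i) must be unbounded in $r$ even for the difference in means.

Parts (i) and (ii) exploit the under-dispersion of improper imputation (Rubin, 1987). Part (iii), where the largest missing rate tends to one, is related to the failure of the bootstrap under infinite variance (Athreya, 1987).

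## 5. Discussion

In the settings of Theorems 1 and 2, the factor two is the best-case value of $1/(1-\mathrm{AUC})$. Worst-case validity is thus governed by whether synthetic values can pass for real ones, a question also studied in sample amplification (Axelrod et al., 2020).

Our lower bounds are worst-case statements. In particular, Theorem 3(i) and (ii) use special designs and small levels, so they do not conflict with the simulations of Han et al. We have also treated $p_{\rm MI}$ as computed without Monte Carlo error. The optimal factor for the difference in means at a fixed missing rate remains open. For IRT$_{\rm p}$, our results place it in $(2,c(r)]$ and show that it diverges as $r\to1$.

# Supplementary Material

## A. Proofs

From Section A.2 on, $R=\{p_{\rm MI}\le\alpha\}$. In the normal model we rescale so that $\mu=0$ and $\sigma=1$. We write $\bar\Phi=1-\Phi$.

### A.1. Proof of Lemma 1

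Suppose $E[w]>0$ and reweight the probability measure by $w/E[w]$. Since $w$ depends only on $\theta$, we still have $\Pr(p_{\rm SI}\le s)\le s$. Hence, for any event $D$,
$$E[1_Dp_{\rm SI}]=\int_0^1\Pr(D,\,p_{\rm SI}>s)\,ds\ge\int_0^1\{\Pr(D)-s\}_+ds=\tfrac12\Pr(D)^2.$$
Take $D=R\cap\{L>t\}$ and integrate over $t$. ∎

### A.2. Proof of Theorem 1

**(i)** Condition on $Z=z$, with $n$ focal units and $m\ge1$ missing units. Up to an additive constant, $\theta$ is determined by three independent objects: the centered focal values, the centered missing values, and
$$\eta=\eta(z,\theta)=\frac{\bar\theta_{U^c}-\bar\theta_U}{\sqrt{1/m+1/n}}\sim\mathcal N(0,1).$$
Under imputation, given the data, the centered missing values keep their law and remain independent of $\eta$. The law of $\eta$ becomes $\mathcal N(0,n/N)$.

Choose $a\in[0,1]$ with $1-a^2r=n/N$. Put $\tilde\eta=a\eta+\sqrt{1-a^2}\,\zeta$, where $\zeta$ is an independent standard normal. If $m=0$, put $\tilde\eta=\zeta$. Let $L$ be the density ratio of $\mathcal N(0,1-r)$ to $\mathcal N(0,1)$, evaluated at $\tilde\eta$.

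Reweighting by $L$ makes $\eta$ centered normal with variance $a^2(1-r)+1-a^2=n/N$. Since $p_{\rm SI}$ is location-invariant,
$$p_{\rm MI}=E[L\,p_{\rm SI}(Z,\theta)\mid\mathcal G],$$
where $\mathcal G$ is generated by $Z$ and the centered focal values. Moreover, $L$ is independent of $\mathcal G$, and $R\in\mathcal G$. Lemma 1 with $w=1$ gives
$$\alpha\Pr(R)\ge E[1_RLp_{\rm SI}]\ge\kappa\Pr(R)^2,$$
where $\kappa=\kappa\{\mathcal N(0,1-r),\mathcal N(0,1)\}$. The density ratio decreases in $|\tilde\eta|$. So, for independent standard normals $\xi,\xi'$,
$$\kappa=\Pr\big(|\xi'|<\sqrt{1-r}\,|\xi|\big)=\frac2\pi\arctan\sqrt{1-r}=\frac1{c(r)}.$$

**(ii)** The upper bound follows from (i) and the continuity of $c$. For the lower bound, fix $0<\beta<\min\{1,c(r)\alpha\}$. Treat exactly one of units 1 and 2, choosing unit 1 with probability $\beta$. Also treat $m-1$ of the other units, chosen uniformly. Take
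$$T(z,\theta)=z_1\exp\{-|\eta(z,\theta)|\}.$$

Let $F_\theta(t)=\Pr\{|\eta(Z',\theta)|\le t\mid\theta,Z_1'=1\}$. We use the second-moment argument of Hoeffding (1952). The variable $\eta(z,\theta)$ is the inner product of $\theta$ with the unit vector $\{z-(m/N)\mathbf 1\}/\sqrt{mn/N}$. For two independent assignments, the inner product of these unit vectors tends to zero in probability. Hence $F_\theta(t)$ has mean $2\Phi(t)-1$ and vanishing variance. By monotonicity, it converges uniformly in $t$, in probability.

Up to additive constants, the law of $\theta^{\rm imp}$ given $Z$ has density at most $\sqrt{N/n}$ relative to that of $\theta$. So $F_{\theta^{\rm imp}}$ has the same limit. On $\{Z_1=1\}$,
$$p_{\rm MI}=\beta E\big[F_{\theta^{\rm imp}}(|\eta(Z,\theta^{\rm imp})|)\mid Z,\theta_{U(Z)}\big]\to\beta\kappa<\alpha$$
in probability. Therefore $\liminf\Pr(R)\ge\beta$.

In the Bayesian version, $\hat g$ is normal with mean $\bar\theta_U+O_p(1/n)$ and variance $1+O(1/n)$. The Kullback–Leibler divergence between the two joint imputation laws is $O_p(m/n^2)$. The two *p*-values thus differ by $o_p(1)$, uniformly over designs and statistics, and both bounds carry over. ∎

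### A.3. Proof of Theorem 2

**(1) Upper bound.** Let $\mathcal S$ be the set of non-increasing functions $S:(0,\infty)\to[0,1]$ with $\int S\le1$. Every such function satisfies $S(t)\le1/t$. By Helly's theorem and dominated convergence, $\mathcal S$ is compact in $L^2$.

Fix $\epsilon>0$. Choose a finite Lipschitz partition of unity $(w_j)$ on $\mathcal S$, with $w_j$ supported within distance $\epsilon$ of some $S_j\in\mathcal S$.

Let $\hat Q$ be the imputation law fitted to the focal values. Put $\hat S=S_{\hat Q}$ and $S^*=S_{Q_N}$, and note that $S^*$ depends only on $\theta$. By (2), exchangeability and Assumption 1(c) with $K=0$, we have $\|\hat S-S^*\|_2\to0$ in probability, uniformly over designs.

Let $L$ be $d\hat Q/dP$ evaluated at the true missing values. Then
$$\Pr(L>t\mid Z,\theta_{U(Z)})=\hat S(t),\qquad p_{\rm MI}\ge E[Lp_{\rm SI}\mid Z,\theta_{U(Z)}].$$
Put $\pi_j=Ew_j(\hat S)$ and $s_j=E[w_j(\hat S)1_R]$. Apply Lemma 1 with weight $w_j(S^*)$ and variable $\min(L,\epsilon^{-2})$. Everything is bounded, so replacing $w_j(S^*)$ by $w_j(\hat S)$ costs $o(1)$. We obtain
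$$\alpha\pi_js_j\ge\frac12\int_0^{\epsilon^{-2}}\big(E[w_j(\hat S)1_R\hat S(t)]\big)^2dt-o(1).$$

If $s_j>0$, the function $E[w_j(\hat S)1_R\hat S]/s_j$ lies in $\mathcal S$ and is within $\epsilon$ of $S_j$. Its $L^2$ norm on $(\epsilon^{-2},\infty)$ is at most $\epsilon$. Hence
$$\alpha\pi_js_j\ge\tfrac12s_j^2(\|S_j\|_2-2\epsilon)_+^2-o(1).$$

Let $\psi(x)=\min(1,2\alpha/x^2)$. Since also $s_j\le\pi_j$, it follows that $s_j\le\pi_j\psi\{(\|S_j\|_2-2\epsilon)_+\}+o(1)$. Summing over $j$ gives
$$\Pr(R)\le E\psi\{(\|\hat S\|_2-3\epsilon)_+\}+o(1),$$
uniformly over designs and statistics. The function $\psi$ is uniformly continuous, and $\|\hat S\|_2^2/2$ has the law of $\kappa(Q_n,P)$. Let $\epsilon\downarrow0$.

**(2) Lower bound.** The idea is that a sum over all visible blocks ranks the assignments by their hidden block.

Fix $\delta\in(0,\alpha)$ and an integer $K\ge4/\delta$. Call the first $N-Km$ units the core. Split the other units into $K$ blocks of size $m$, with outcome vectors $Y_1,\dots,Y_K$. The design treats one uniformly chosen block.

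Condition on the core, and put $Q=Q_{N-Km}$ and $L=dQ/dP$. Let $\varphi:\mathbb R^m\to[0,1]$ be a Borel injection. For $\epsilon\in(0,1)$, define
$$h=\arctan L+\epsilon\varphi,\qquad\kappa'=\Pr\{h(Y)\ge h(Y^*)\},$$
where $Y\sim P$ and $Y^*\sim Q$ are independent.

As $\epsilon\downarrow0$, this comparison converges pointwise to the lexicographic comparison of $(L,\varphi)$. By a change of measure and symmetry, $\kappa'$ converges to
$$\kappa(Q,P)+\tfrac12E[L(Y)1\{Y=Y'\}].$$
The second term is at most the largest atom of $P$. By dominated convergence, Assumption 1 and (2), we can therefore choose $\epsilon=\epsilon_N$ so that $\kappa'-\kappa(Q_n,P)\to0$ in probability.

Let $J=\min\{K,\lfloor K(\alpha-\delta)/\kappa'\rfloor\}$, which is a function of the core. For the assignment treating block $k$, define
$$T(k,\theta)=-\sum_{l\le J,\ l\ne k}h(Y_l)\quad(k\le J),\qquad T(k,\theta)=-3K\quad(k>J).$$
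This statistic is observable. Since $0\le h<3$, the assignments with $k>J$ rank last. For $k,l\le J$, we have $T(l,\theta)\ge T(k,\theta)$ exactly when $h(Y_l)\ge h(Y_k)$.

If a block $k\le J$ were imputed from $Q$, the *p*-value would be
$$\tilde p=\frac1K\Big[1+\sum_{l\le J,\ l\ne k}Q\{y:h(y)\le h(Y_l)\}\Big].$$
Given the core, the summands are i.i.d. in $[0,1]$ with mean $\kappa'$. Thus $\tilde p$ has conditional mean at most $\alpha-3\delta/4$ and variance at most $1/(4K)$. By Chebyshev's inequality, it exceeds $\alpha-\delta/2$ with probability at most $4/(K\delta^2)$.

Assumption 1(c) gives $p_{\rm MI}=\tilde p+o_p(1)$. Consequently,
$$\Pr(R)\ge\frac{EJ}{K}-\frac4{K\delta^2}-o(1)\ge\Big(1-\frac\delta\alpha\Big)E\min\Big\{1,\frac{\alpha}{\kappa(Q_n,P)}\Big\}-\frac1K-\frac4{K\delta^2}-o(1).$$
Let $N\to\infty$, then $K\to\infty$, and then $\delta\downarrow0$. ∎

### A.4. Proof of Corollary 1

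Since $\kappa\le1/2$ and $2\alpha<1$, Theorem 2 shows that the stated bound holds exactly when $\kappa(Q_n,P)\to1/2$ in probability. By (1), this is equivalent to $Ed_{\rm TV}(Q_n,P)\to0$. Finally, $d_{\rm TV}(Q,P)\le E_P|L-1|\le2d_{\rm TV}(Q,P)$. ∎

### A.5. Proof of Corollary 2

**(i)** Parts (a) and (b) of Assumption 1 are immediate. For (c), take sample sizes $j<j'$ within $O(m)$ of $n$. Given the larger empirical distribution, the smaller sample is drawn from it without replacement. The expected chi-squared divergence of the smaller empirical distribution from the larger is therefore at most
$$\frac{k(j'-j)}{j(j'-1)}=O(1/n)=o(1/m).$$
So the Kullback–Leibler divergence between their $m$-fold products vanishes, which gives (c).

Write $e(y)=k\hat g(\{y\})-1$ and $Y\sim g$. Then $mE_Ye(Y)^2$ is $m/n$ times Pearson's statistic, which has mean $k-1$ and variance at most $2k$. Thus $mE_Ye(Y)^2\to\gamma$ in probability. Binomial moments give $E\{mE_Ye(Y)^4\}=O(1/m)$, and $E_Ye(Y)=0$.

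Given the sample, we therefore have $\sum_{i\le m}e(Y_i)\Rightarrow\mathcal N(0,\gamma)$, $\sum_ie(Y_i)^2\to\gamma$ and $\max_i|e(Y_i)|\to0$, all in probability. Hence
$$\log L=\sum_i\log\{1+e(Y_i)\}\Rightarrow\mathcal N(-\gamma/2,\gamma).$$
This is the law of the log likelihood ratio of $\mathcal N(\sqrt\gamma,1)$ to $\mathcal N(0,1)$. Dominated convergence in the integral defining $\kappa$ gives $\kappa(Q_n,P)\to\Phi(-\sqrt{\gamma/2})$ in probability. Apply Theorem 2.

**(ii)** The distance in Assumption 1(c) is $O(m^2/n)=o(1)$. Since $Q_n$ is singular to $P$, we have $\kappa(Q_n,P)=0$. Apply Theorem 2. ∎

### A.6. Proof of Theorem 3

We first reduce parts (i) and (ii) to Gaussian calculations.

Let $(\Omega,\nu)$ be a finite probability space of unit types. Let $W$ be the centered linear Gaussian process on $L^2(\nu)$ with $EW(f)W(f')=\langle f,f'\rangle$. A *pattern* $k$ consists of disjoint sets $A_k,B_k\subset\Omega$ of positive mass, together with a probability $\lambda_k$. There are finitely many patterns, and $\sum_k\lambda_k=1$. Put
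$$U_k=A_k\cup B_k,\qquad v_k=\frac{1_{B_k}}{\nu(B_k)}-\frac{1_{A_k}}{\nu(A_k)},\qquad X_k=W(v_k).$$

Let $\mathcal G_k$ be generated by the variables $W(f)$ with $f$ supported on $U_k$ and of mean zero. Let $\Pr_k$ and $E_k$ denote conditioning on $W(1_{U_k})=0$. This conditioning leaves the law on $\mathcal G_k$ unchanged. Define
$$q_k=\sum_{l\ne k}\lambda_l\Pr{}_k(|X_l|\ge|X_k|\mid\mathcal G_k).$$

**Lemma A1.** *There is a sequence of network experiments that use pattern $k$ with probability $\lambda_k$ and limiting focal fraction $\nu(U_k)$, such that each test in Theorem 3(i)–(ii) satisfies*
$$\liminf\Pr(R)\ge\sum_k\lambda_k\Pr(\lambda_k/2+q_k<\alpha).$$
*If $\nu(U_k)$ does not depend on $k$, then $n(z)$ can be taken constant.*

*Proof.* Take $\lfloor N_0\nu(\omega)\rfloor$ units of each type $\omega$, with $N_0\to\infty$. Add one hub for each pattern, and join hub $k$ to all units with type in $B_k$. Add a root joined to all hubs.

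Under pattern $k$, treat the root, hub $k$, every unit with type outside $U_k$, and one uniformly chosen unit $I$ with type in $B_k$. Up to boundedly many units, the two exposure groups consist of the types in $A_k$ and in $B_k$. If the $\nu(U_k)$ are equal, we equalize the focal counts by treating a fixed, bounded set of further units with type in $A_k$. This changes no other exposure.

Suppose pattern $k$ is observed, and consider the type sums
$$N^{-1/2}\sum_{i\text{ of type }\omega}(\theta_i^{\rm imp}-\bar\theta_U).$$
For $\omega\in U_k$, these are functions of the data up to $o_p(1)$. They converge jointly to $W\{1_\omega-\nu(\omega)1_{U_k}/\nu(U_k)\}$. For $\omega\notin U_k$, they converge conditionally on the data to independent $\mathcal N(0,\nu(\omega))$ variables. For IRT$_{\rm e}$ this follows from Lyapunov's theorem, because the empirical variance tends to one and the empirical fourth moment is bounded in probability.

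Under pattern $l$, $\sqrt N$ times the signed difference in means is the $v_l$-weighted combination of these sums, up to $o_p(1)$. So the conditional law of the vector of scaled differences converges in distribution to the $\Pr_k$-law of $(X_l)_l$ given $\mathcal G_k$.

Now consider a reference assignment with the same pattern $k$ and a different treated unit $I'$. Its signed difference in means exceeds the observed one by
$$(\theta_I^{\rm imp}-\theta_{I'})/|B(Z)|=O_p(1/N).$$
The observed difference is of exact order $N^{-1/2}$. Given its sign, the comparison of absolute values is thus decided by the sign of $\theta_I^{\rm imp}-\theta_{I'}$, with probability tending to one. Given the data, these two variables are independent, and both laws converge to $\mathcal N(0,1)$. Also $\Pr(I'=I)\to0$. Hence pattern $k$ contributes $\lambda_k/2+o_p(1)$ to $p_{\rm MI}$.

The sets $\{|x_l|\ge|x_k|\}$ are closed, so their masses are upper semicontinuous functions of the conditional law. The portmanteau theorem now gives the bound. ∎

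**Proof of (i).** For $b>0$, put
$$a=1-r-b,\quad s=\frac1a+\frac1b,\quad w=\frac1a+\frac1r,\quad\gamma=\frac b{64},\quad\delta=\frac b{8a},\quad\tau^2=\frac4{1-r}.$$
As $b\downarrow0$, we have $1/s\sim b$ while $w$ stays bounded. Fix $b$ so small that $b<\min(a,r)$ and
$$2w/s^2<\gamma<1/s.\tag{4}$$
Since $b<a$, we also have
$$b(1-2\delta)^2\ge b\Big(1-\frac b{2a}\Big)>\frac b{1+b/a}=\frac1s.\tag{5}$$
For large $x$, put $\Lambda=e^{x^2/2}$, $J_1=\lceil\Lambda^{(1-\delta)/\tau^2}\rceil$ and $J_2=\lceil\Lambda^{1/s-\gamma}\rceil$. Below, $o(1)$ refers to $x\to\infty$.

*The patterns.* A type consists of a region and $J_1+J_2$ bits, all independent. The regions $\Omega_1,\Omega_2,\Omega_3$ have masses $a,b,r$. There are two families of patterns.

- Each of the $J_1$ patterns in the first family splits $\Omega_1\cup\Omega_2$ into $A_k$ and $B_k$ by its own fair bit. It has probability $\lambda$.
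- Each of the $J_2$ patterns in the second family has its own bit $\omega_l\sim\text{Bernoulli}(b/r)$, with $A_l=\Omega_1$ and $B_l=\Omega_3\cap\{\omega_l=1\}$. It has probability $\lambda/2$.

Here $\lambda=(J_1+J_2/2)^{-1}$. Every pattern has focal mass $1-r$.

Under $\Pr$ and under each conditioned law, the variables $X_k$ of the first family are i.i.d. $\mathcal N(0,\tau^2)$ and independent of the second family. Under $\Pr$, the variables of the second family have variance $s$ and pairwise covariance $w$. Set
$$q=J_2\Lambda^{-b(1-2\delta)^2},\qquad\alpha=\lambda(1/2+q).$$

*Rejections in the first family.* These patterns share the same $\mathcal G_k$, which determines $M=\max_k|X_k|$ over the family. Under $\Pr_k$ and given $\mathcal G_k$, each variable of the second family is $\mathcal N(\Gamma,1/b)$, where
$$\Gamma=W\Big(\frac{1_{\Omega_1\cup\Omega_2}}{1-r}-\frac{1_{\Omega_1}}a\Big)\sim\mathcal N\Big(0,\frac b{a(1-r)}\Big).$$
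Suppose $M\ge(1-\delta)x$ and $|\Gamma|\le\delta x$. Since $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, the maximizing pattern has $q_k\le\lambda q/2$. It therefore satisfies $\lambda_k/2+q_k<\alpha$. The two exceptional events satisfy
$$\Pr\{M<(1-\delta)x\}\le\exp\{-\Lambda^{\delta(1-\delta)/\tau^2+o(1)}\},\qquad\Pr(|\Gamma|>\delta x)\le\Lambda^{-\gamma(1-r)/a}.$$
By $1-r>a$ and (5), there is an $\epsilon>0$ such that these probabilities and $q$ are all $O(\Lambda^{-\gamma-\epsilon})$.

*Rejections in the second family.* Fix a pattern $l$ in this family, and condition on a value of $X_l$ with $x\le|X_l|\le x+1$. The vector $v_l$ is orthogonal to $1_{U_l}$. So, under $\Pr_l$, every other variable of this family is conditionally normal with mean $(w/s)X_l$ and variance at most $s$.

The expected number of other patterns with $|X|\ge x$ is then at most
$$J_1\Lambda^{-1/\tau^2}+J_2\Lambda^{-(1-w/s)^2/s+o(1)}\le\Lambda^{-\delta/\tau^2+o(1)}+\Lambda^{2w/s^2-\gamma+o(1)}.$$
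This tends to zero by (4). By Markov's inequality, $q_l<\lambda/4$ with conditional probability $1-o(1)$, and then $\lambda_l/2+q_l<\alpha$. Moreover,
$$J_2\Pr(x\le|X_l|\le x+1)=\Lambda^{-\gamma+o(1)}.$$

*Conclusion.* Lemma A1 gives
$$\liminf\Pr(R)\ge\lambda\{1-O(\Lambda^{-\gamma-\epsilon})+\Lambda^{-\gamma+o(1)}\},\qquad2\alpha=\lambda\{1+O(\Lambda^{-\gamma-\epsilon})\}.$$
For a large fixed $x$, the first quantity exceeds the second, and $\alpha<1/2$. ∎

**Proof of (ii).** We build $K$ nested levels. Under its own imputation law, each level appears to dominate the others.

*The levels.* Fix $K\ge2$ and constants $\beta_2,\dots,\beta_K>1$, to be chosen below. Let $V_1\subset\dots\subset V_K$ be nested regions with masses $a_j$, where $a_K=1$ and $a_{j-1}/a_j=\beta_j^{-2}$. Call $V_1$ and the sets $V_j\setminus V_{j-1}$ the layers. Patterns of level $j$ will have focal set $V_j$.

For $j\ge2$, let $h_j$ be a mean-zero unit vector supported on $V_j$ that is constant on $V_{j-1}$ and on $V_j\setminus V_{j-1}$. The variables $H_j=W(h_j)$ are i.i.d. standard normal.

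Conditioning on $W(1_{V_j})=0$ leaves $H_{\le j}=(H_2,\dots,H_j)$ unchanged and independent of the later $H_i$. It reduces the variance of $H_{j+1}$ to $\beta_{j+1}^{-2}$. All the later $H_i$ remain centered normal with variance at most one.

Define
$$c_j=4e^{-\beta_j/(2K)},\qquad F_j=c_j\cosh(\beta_jH_j),\qquad\Pi_j=F_2\cdots F_j,\qquad\Pi_1=1.$$
By Hölder's inequality, with $\xi$ standard normal,
$$E\Big[\sum_{i>j}F_{j+1}\cdots F_i\ \Big|\ W(1_{V_j})=0\Big]\le c_{j+1}\|\cosh\xi\|_K\sum_{i>j}\prod_{l=j+2}^ic_l\|\cosh(\beta_l\xi)\|_K.$$
Choose $\beta_K,\beta_{K-1},\dots,\beta_2$, in this order, so large that the right side is at most one for every $j<K$.

The event $D_j=\{|H_i|\ge1/(2K)\text{ for }2\le i\le j\}$ has probability at least $1/2$. On it, $F_i\ge2$ for $2\le i\le j$, so $\sum_{i\le j}\Pi_i\le2\Pi_j$. Therefore
$$E\Big[\sum_{i=1}^K\Pi_i\ \Big|\ H_{\le j},\,W(1_{V_j})=0\Big]\le3\Pi_j\quad\text{on }D_j.\tag{6}$$

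*The patterns.* Let $x$ be large, $J=1/\bar\Phi(x)$ and $\tau^2=4/a_1$. For each level $j$ and each sign vector $(e_2,\dots,e_j)\in\{\pm1\}^{j-1}$, create $\lceil J2^{-j}c_2\cdots c_j\rceil$ patterns. All patterns have the same probability $\lambda$, and we set $\alpha=3\lambda/2$.

For such a pattern $k$, put
$$f_k=\sum_{i=2}^je_i\beta_ih_i,\qquad\sigma_k^2=\tau^2(1+\|f_k\|^2/x^2).$$
Since $\sigma_k^2\ge4/a_j$, there is a $b_k\in(0,a_j/2]$ with $1/b_k+1/(a_j-b_k)=\sigma_k^2$.

A type consists of a layer and one bit $\omega_k$ for each pattern. Given the layer, the bits are independent, with success probabilities
$$\frac{b_k}{a_j}+\frac{\tau f_k}{x\sigma_k^2}.$$
These lie in $(0,1)$ for large $x$. Set $B_k=V_j\cap\{\omega_k=1\}$ and $A_k=V_j\setminus B_k$.

Then $\nu(B_k)=b_k$ and $v_k=\sigma_k^2(\omega_k-b_k/a_j)1_{V_j}$. The conditional mean of $v_k$ given the layer is $\tau f_k/x$. The remainders $v_k-\tau f_k/x$ have norm $\tau$, and they are orthogonal to each other and to all functions of the layer. Thus
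$$X_k=\tau\{\xi_k+W(f_k)/x\},$$
where the $\xi_k$ are i.i.d. standard normal and independent of $H=(H_2,\dots,H_K)$. This holds under $\Pr$ and under each conditioned law.

*Counting rejections.* Put $y_k=x(|X_k|/\tau-x)$. For $t\ge0$,
$$\Pr(y_k\ge t\mid H)=\bar\Phi\Big(x+\frac{t-W(f_k)}x\Big)+\bar\Phi\Big(x+\frac{t+W(f_k)}x\Big).$$
Mills' ratio gives $J\bar\Phi(x+u/x)\to e^{-u}$, with the bound $e^{2|u|}$ for $x\ge1$. Summing over sign vectors, we find that as $x\to\infty$,
$$\sum_{k\text{ of level }i}\Pr(y_k\ge t\mid H)\to e^{-t}\Pi_i.\tag{7}$$
The same bound lets us integrate (7) over the later $H_i$.

Fix $j$, work on $D_j$, and take $t=\log(6\Pi_j)>0$. For a pattern $k$ of level $j$, let $M_k$ count the other patterns with $y_l\ge t$. By (6) and (7),
$$E_k[M_k\mid H_{\le j},\xi_k]\le1/2+o(1).$$
For each value of $H_{\le j}$, this holds uniformly in $k$ and $\xi_k$.

Both $H_{\le j}$ and $\xi_k$ are $\mathcal G_k$-measurable. By Markov's inequality, $E_k[M_k\mid\mathcal G_k]<1$ with conditional probability at least $1/2-o(1)$. If in addition $y_k\ge t$, then $q_k<\lambda$, and so $\lambda/2+q_k<\alpha$.

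By (7), the conditional expected number of level-$j$ patterns with $y_k\ge t$ tends to $1/6$. Fatou's lemma gives
$$\liminf_{x\to\infty}\sum_{k\text{ of level }j}\Pr(q_k<\lambda)\ge\Pr(D_j)\cdot\frac12\cdot\frac16\ge\frac1{24}.$$
For a large fixed $x$, Lemma A1 now yields
$$\liminf\Pr(R)\ge\lambda K/25=2K\alpha/75.$$
Take $K>75C/2$ and any $r\in(1-a_1,1)$. ∎

**Proof of (iii).** Fix an integer $K>1/\alpha$. For an integer $t\to\infty$, put $n_j=t^{3^j}$ for $j\le K$. Take disjoint groups $A_j,B_j$, each of size $n_j$, and a root joined to every unit in $\bigcup_jB_j$. Assignment $j$ has probability $1/K$ and treats all units outside $A_j\cup B_j$. Its exposure groups are $A_j$ and $B_j$.

Suppose assignment $j$ is observed, with statistic $T_j$. By the stable limit theorem, $T_j/n_j$ converges in distribution to the absolute difference of two independent positive $1/2$-stable variables. This limit has no atom at zero.

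For $l\ne j$, the reference statistic $T_l^*$ is computed entirely from resampled values. If $l<j$, it is at most the maximum of $2n_l$ values, each with marginal law $g$. Since $n_j\ge n_l^3$, for every $\epsilon>0$,
$$\Pr(T_l^*\ge\epsilon n_j)\le2n_l(\epsilon n_j)^{-1/2}\to0.$$
If $l>j$, the signed difference has conditional mean zero, and
$$E(T_l^{*2}\mid\text{data})\le\frac2{n_l}\max_{i\in A_j\cup B_j}\theta_i^2=O_p(n_j^4/n_l)=o_p(n_j^2).$$

In both cases $T_l^*=o_p(n_j)$. Hence $p_{\rm MI}\to1/K<\alpha$ in probability under every assignment. ∎
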